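\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Kernel-based multi-scale interpolation on arbitrary point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel-based multi-scale method is usually analysed for quasi-uniform points. We show that no assumption on the data sites is needed. The hierarchy is obtained by thinning an arbitrary finite set. As in the classical theory, the kernel is compactly supported with a Sobolev native space, and the refinement factor is sufficiently small. Then the Lebesgue constant of the multi-scale interpolant is bounded independently of the point set, and its error is governed by the local resolution of the data. On a bounded Lipschitz domain, its worst-case error is, for every point set, within a fixed factor of that of the best reconstruction from the same data. This holds for Besov classes of continuous functions up to a smoothness limit set by the kernel. All results persist if the Lagrange functions are computed locally and cut off smoothly at a fixed, sufficiently large multiple of the support radius. Interpolating $N$ data then requires $N$ independent systems of bounded size and one sparse unit triangular $N\times N$ system.
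\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a continuous function $f$ is known only on a finite set $X\subset\R^d$ and has to be recovered from these values. Interpolation by a radial basis function is defined for every such set. With a kernel of fixed width, however, the linear system becomes dense and ill-conditioned as points are added.

The multi-scale method of Floater and Iske \cite{FI} avoids both effects. It thins $X$ to a hierarchy of subsets and interpolates successive residuals with compactly supported kernels of decreasing width. Wendland \cite{W10} proved convergence on bounded domains when the refinement factor $\mu$ between consecutive levels is small. His bound is stated in terms of the global fill distances. Lot and Rieger \cite{LR} collected all $L$ levels in one block triangular system and factored out a matrix of values of Lagrange functions. They made this matrix sparse by discarding entries beyond a radius of order $L^2$ mesh widths. Gollwitzer, Kempf and Wendland \cite{GKW} constructed nodal bases and proved exponential decay of the cardinal one, with a constant that depends on $L$. These decay and sparsity results require every level to be quasi-uniform in the domain. Refinement on a fixed subregion is treated in \cite{LSW}, and adaptive and greedy variants in \cite{AIMW,K,LR26}.

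Measured data have clusters, gaps and abrupt changes of density. Even independent uniform points are not quasi-uniform. For a single kernel such sets are a real obstacle. Bounded Lebesgue constants are known for certain kernels on quasi-uniform points \cite{HNW}, but two nearby points can already make them arbitrarily large, see Remark \ref{rem:two}. The local error bounds of DeVore and Ron \cite{DR} concern non-interpolatory approximants and involve a majorant of the local spacing. Krieg and Sonnleitner \cite{KS} determined the order of the smallest possible Sobolev error for an arbitrary point set in a convex domain. They attained it by moving least squares on a covering adapted to the gaps.

We show that multi-scale interpolation copes with every finite set, with parameters that do not depend on the set. Let the kernel be compactly supported with native space $H^\tau(\R^d)$, let the hierarchy be obtained by thinning (Assumption \ref{ass:points}), and let $\mu$ be small enough. Then the interpolation operator $A_X$ has the following properties, with constants independent of $X$.
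\begin{itemize}
\item It is stable: $\|A_Xf\|_{L_\infty(\R^d)}\le K\max_X|f|$, see Theorem \ref{thm:stable}.
\item Its error is local. Let $r_X(x)$ be the radius down to which the data around $x$ determine polynomials stably. For $d/p<s\le\tau-d(1/2-1/p)_+-\varepsilon$, with the bound on $\mu$ depending on $\varepsilon>0$, Theorem \ref{thm:local} gives
\[
\|r_X^{-s}(f-A_Xf)\|_{L_p(\R^d)}\le K\|f\|_{B^s_{p,p}(\R^d)}.
\]
No condition restricts how fast $r_X$ may vary.
\item It is optimal on every point set in a bounded Lipschitz domain, with the bound on $\mu$ also depending on the domain. For the same $s,p$ and $1\le q\le\infty$, no method using the same data improves its worst-case $L_q$ error by more than a constant factor. This includes data with bounded noise, see Theorem \ref{thm:optimal}.
\end{itemize}
We also obtain rates for random points (Corollary \ref{cor:random}) and for adaptively chosen points (Theorem \ref{thm:adaptive}).

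The results hold both for the classical method and for a thresholded one, suggested by \cite{LR}, whose truncation radius is \emph{independent of $L$}. In contrast to \cite{LR}, we cut off the Lagrange functions smoothly and use the truncated functions as the basis, so that the finer levels correct the truncation error. The interpolant is then a sum of cut-off kernel expansions. As in \cite{W10}, the bound on $\mu$ is not explicit, and we make no claim for $\mu=1/2$.

The proofs rest on two observations. First, the interpolation projector on one level is exponentially localized in the native norm, with constants that do not depend on the points at all. We prove this with the conjugation argument of Combes and Thomas \cite{CT}. Second, this localization allows Wendland's recursion over the levels to be run around a single point, like Campanato's iteration in elliptic regularity theory. One nearby zero of the residual then gives stability, and a norming set of zeros gives high order.

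The article is organized as follows. Section \ref{sec:notation} states the assumptions and defines the method. Section \ref{sec:matrix} gives the triangular system and its cost. Section \ref{sec:threshold} treats localization and thresholding, and then proves stability and the local error bound. Section \ref{sec:optimal} contains the results on bounded domains.

\section{Notation and basic setting}\label{sec:notation}
We write $B(x,r)$ for the closed Euclidean ball, $\widehat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$, and $\|\cdot\|_p$ for the $\ell_p$ (quasi-)norm of a sequence. A set is $r$-separated if distinct points have distance at least $r$. The separation distance $q_X$ is half the smallest distance in $X$.

For the Besov spaces $B^s_{p,p}(\R^d)$ we refer to \cite{Tr}. They are the Sobolev spaces $H^s$ for $p=2$ and the H\"older--Zygmund spaces for $p=\infty$. For $s>d/p$ their elements are bounded and continuous. On a domain they are defined by restriction.

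\begin{assumption}\label{ass:kernel}
The radial function $\Phi:\R^d\to\R$ is continuous and supported in $B(0,1)$. For some $\tau>d/2$ and $c_\Phi,C_\Phi>0$,
\[
c_\Phi(1+|\xi|^2)^{-\tau}\le\widehat\Phi(\xi)\le C_\Phi(1+|\xi|^2)^{-\tau},\qquad \xi\in\R^d.
\]
\end{assumption}
This is the assumption of \cite{LR,W10}, with the Wendland functions as standard examples. The kernel $\Phi(x-y)$ is reproducing for $H^\tau(\R^d)$ with the equivalent norm $\|u\|_\Phi^2=(2\pi)^{-d}\int|\widehat u|^2/\widehat\Phi$. For a finite set $Y$, let $I_{Y,\delta}g$ be the interpolant of $g|_Y$ from the span of the functions $\Phi((\cdot-y)/\delta)$, $y\in Y$.

\begin{assumption}\label{ass:points}
Let $0<\mu\le1/2$, $\nu\ge1/\mu$ and $\delta_\ell=\mu^\ell$. Let $X\subset\R^d$ consist of $N\ge1$ points. The sets $X_0\subset X_1\subset\dots\subset X_L=X$ satisfy
\begin{equation}\label{eq:net}
X_\ell\text{ is }\delta_\ell/\nu\text{-separated},\qquad \dist(x,X_\ell)\le\delta_{\ell+1}\quad\text{for all }x\in X.
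\end{equation}
\end{assumption}
This is no restriction on $X$, because $X_\ell$ has to cover only the data sites. Starting from $X_{-1}=\emptyset$, one may take for $X_\ell$ any maximal $\delta_\ell/\nu$-separated subset of $X$ that contains $X_{\ell-1}$. We call this construction \emph{thinning}. It reaches $X$ at a level
\begin{equation}\label{eq:L}
L\le1+\frac{\log_+(1/q_X)}{\log(1/\mu)}.
\end{equation}
We put $X_\ell=X$ for $\ell>L$, so that \eqref{eq:net} holds for all $\ell\ge0$.

Fix a smooth function $\zeta$ that equals $1$ on $B(0,1/2)$ and is supported in the open unit ball. For a truncation radius $1\le T\le\infty$ and $y\in X_\ell$, define
\[
\chi_{\ell,y}=\zeta\Big(\frac{\cdot-y}{T\delta_\ell}\Big)\,I_{X_\ell\cap B(y,T\delta_\ell),\,\delta_\ell}\mathbf 1_{\{y\}},
\qquad
\I_\ell g=\sum_{y\in X_\ell}g(y)\chi_{\ell,y}.
\]
The second factor of $\chi_{\ell,y}$ is a local Lagrange function in the sense of \cite{FHNWW}. The cut-off makes $\chi_{\ell,y}$ vanish on all of $X_\ell\setminus\{y\}$, so $\I_\ell g=g$ on $X_\ell$. For $T=\infty$ we have $\I_\ell=I_{X_\ell,\delta_\ell}$, which gives the classical method. The multi-scale interpolant is defined by
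\begin{equation}\label{eq:method}
f_{-1}=0,\qquad f_\ell=f_{\ell-1}+\I_\ell(f-f_{\ell-1}),\qquad A_Xf=f_L.
\end{equation}
It depends only on $f|_X$. Since $f_\ell=f$ on $X_\ell$, it interpolates all data, and $f_\ell=f_L$ for $\ell\ge L$.

Let $m=\max\{1,\lceil\tau\rceil-1\}$, and let $\Pi_m$ be the polynomials of degree at most $m$.
\begin{definition}\label{def:res}
Fix $\Lambda\ge1$. The set $X$ resolves $x\in\R^d$ at scale $r$ if $X\cap B(x,r)\ne\emptyset$ and
\[
\|P\|_{L_\infty(B(x,r))}\le\Lambda\max_{X\cap B(x,r)}|P|\qquad\text{for all }P\in\Pi_m.
\]
The local resolution $r_X(x)$ is the supremum of all $r\in(0,1]$ at which $X$ does not resolve $x$.
\end{definition}
A single point does not determine a linear polynomial, so $\min\{1,q_X\}\le r_X\le1$. The unresolved pairs $(x,r)$ form an open set, so $r_X$ is lower semicontinuous. Adding points never increases $r_X$. Note that all scales in $(r_X(x),1]$ have to be resolved. Thus $r_X$ is not small inside a tiny isolated cluster, whereas it is small up to the boundary of a densely sampled Lipschitz region, see Lemma \ref{lem:hole}.

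We use two kinds of generic constants. A constant $C$ depends only on $d$, $\Phi$, the fixed auxiliary functions and, where it occurs, $\Lambda$. In particular, \emph{$C$ does not depend on $\mu$ or $\nu$}. A constant $K$ may also depend on $\mu,\nu$, on the indices $s,p,q$ and on a domain $\Omega$. Neither depends on $X$, the hierarchy, $L$, $T$ or $f$.

\section{Matrix formulation}\label{sec:matrix}
Let $\ell(y)$ be the first level that contains $y\in X$, and put $\chi_y=\chi_{\ell(y),y}$. We order $X$ by level and define
\[
H=\big(\chi_y(x)\big)_{x,y\in X}\in\R^{N\times N}.
\]
For $T=\infty$ the functions $\chi_y$ form the Newton-type basis of \cite{GKW}. The matrix $H$ is then the factor $T_L'$ of \cite{LR} with the rows and columns of repeated points removed.

\begin{theorem}\label{thm:matrix}
Let Assumptions \ref{ass:kernel} and \ref{ass:points} hold. Then $H$ is block lower triangular with identity diagonal blocks, and
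\[
A_Xf=\sum_{y\in X}\beta_y\chi_y,\qquad H\beta=f|_X,\qquad \beta_y=f(y)-f_{\ell(y)-1}(y).
\]
Let $T<\infty$ and $n_T=(1+2\nu T)^d$. Then each $\chi_y$ is determined by a kernel system of size at most $n_T$, and each row of $H$ has at most $(L+1)n_T$ non-zero entries. Given the hierarchy and the neighbour lists, $\beta$ is computed with
$\mathcal O(Nn_T^3+N(L+1)n_T^2)$
arithmetic operations and evaluations of $\Phi$ and $\zeta$.
\end{theorem}
\begin{proof}
If $\ell(x)\le\ell(y)$, then $x\in X_{\ell(y)}$ and $\chi_y(x)=\mathbf 1_{\{y\}}(x)$. This gives the structure of $H$. Since $f-f_{\ell-1}$ vanishes on $X_{\ell-1}$, only the points with $\ell(y)=\ell$ contribute to step $\ell$ of \eqref{eq:method}. This gives the expansion, and $H\beta=f|_X$ expresses that $A_Xf$ interpolates.

By \eqref{eq:net} and a volume comparison, a ball of radius $T\delta_\ell$ contains at most $n_T$ points of $X_\ell$. This bounds both the size of the local systems and the number of functions of one level that do not vanish at a given point. Each local system costs $\mathcal O(n_T^3)$ and each entry of $H$ costs $\mathcal O(n_T)$. Forward substitution uses each entry once.
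\end{proof}

The $N$ local systems are independent of each other and of $f$, so all levels can be set up in parallel. After rescaling, they are kernel systems on $1/\nu$-separated sets. Their condition numbers are therefore bounded by a constant $K$, see \cite[Chapter 12]{W05}. Thinning and the neighbour lists are obtained by sorting the points into grid cells on each level. As in \cite{LR}, the matrix $\mathrm{id}-H$ is nilpotent, and the Jacobi iteration is exact after $L+1$ steps. For fixed $\mu,\nu,T$ and a thinned hierarchy, the operation count is $\mathcal O(N(1+\log_+(1/q_X)))$ by \eqref{eq:L}.

\section{Thresholding}\label{sec:threshold}
We now show that a fixed $T$ suffices. For a ball $B$, let $|u|_{\tau,B}$ be the top-order seminorm of $H^\tau(B)$, of Slobodeckij type if $\tau$ is not an integer. Put
\[
n_w(u)=\big(\|u\|_{L_2(B(w,1))}^2+|u|_{\tau,B(w,1)}^2\big)^{1/2},\qquad w\in\R^d.
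\]
This is an equivalent norm on $H^\tau(B(w,1))$. We fix a smooth partition of unity $\psi_k=\psi(\cdot-k)$, where $k$ runs through a lattice and $\psi$ is supported in $B(0,1/2)$. Then $\|\psi_ku\|_\Phi\le Cn_k(u)$.

The decay estimates used in \cite{GKW,LR} are derived from the condition number of the kernel matrix. The following one does not involve the points.

\begin{lemma}\label{lem:CT}
Let Assumption \ref{ass:kernel} hold. There is $\eta=\eta(d,\Phi)\in(0,1/2]$ such that for every finite $Y\subset\R^d$, every $u\in H^\tau_{\rm loc}(\R^d)$ and every $w\in\R^d$,
\[
n_w(I_{Y,1}u)\le C\sup_{w'\in\R^d}e^{-\eta|w-w'|}\,n_{w'}(u).
\]
\end{lemma}
\begin{proof}
For $|a|\le1$ let $e_a(x)=e^{a\cdot x}$ and $\Phi_a=e_a\Phi$. Then $\Phi_a-\Phi=\rho_a\Phi$ with $\rho_a=(e_a-1)\zeta(\cdot/2)$, and $|\widehat{\rho_a}(\xi)|\le C|a|(1+|\xi|)^{-2\tau-d-1}$. Convolving with $\widehat\Phi$ and using both bounds of Assumption \ref{ass:kernel} gives $|\widehat{\Phi_a}-\widehat\Phi|\le C|a|\widehat\Phi$. We choose $\eta$ so that
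\begin{equation}\label{eq:symbol}
|\widehat{\Phi_a}-\widehat\Phi|\le\tfrac12\widehat\Phi\qquad\text{for }|a|\le2\eta.
\end{equation}

Let $|a|\le 2\eta$, and let $u$ have compact support. Write $v=I_{Y,1}u=\sum_yc_y\Phi(\cdot-y)$ and $\lambda_y=c_ye^{a\cdot y}$. Then $e_av=\sum_y\lambda_y\Phi_a(\cdot-y)$. Put
\[
\widehat\lambda(\xi)=\sum_y\lambda_ye^{-i\xi\cdot y},\qquad
Q^2=(2\pi)^{-d}\int|\widehat\lambda|^2\widehat\Phi=\Big\|\sum_y\lambda_y\Phi(\cdot-y)\Big\|_\Phi^2.
\]
By \eqref{eq:symbol}, the interpolation conditions and the reproducing property,
\[
\tfrac12Q^2\le(2\pi)^{-d}\operatorname{Re}\int|\widehat\lambda|^2\widehat{\Phi_a}
=\sum_y\lambda_y(e_av)(y)=\sum_y\lambda_y(e_au)(y)\le Q\|e_au\|_\Phi.
\]
Again by \eqref{eq:symbol}, $\|e_av\|_\Phi\le\frac32Q$. Hence $\|e_aI_{Y,1}u\|_\Phi\le3\|e_au\|_\Phi$.

For general $u$ we apply this to $\psi_ku$, with $|a|=2\eta$ and $a\cdot(w-k)=2\eta|w-k|$. We obtain
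\[
n_w(I_{Y,1}(\psi_ku))\le Ce^{-a\cdot w}\|e_a\psi_ku\|_\Phi\le Ce^{-2\eta|w-k|}n_k(u).
\]
Only finitely many $\psi_k$ are non-zero on $Y$. Summation over $k$ proves the claim.
\end{proof}

\begin{assumption}\label{ass:T}
The truncation radius satisfies $4(\tau+d)\eta^{-1}\log\nu\le T\le\infty$.
\end{assumption}

Let $M=m+\tau+d$. We measure a function around a point $x$ at scale $\delta$ by
\[
\|u\|_{x,\delta}=\sup_{w\in\R^d}\frac{n_w(u(x+\delta\,\cdot))}{(1+|w|)^{M}},\qquad
[u]_{x,\delta}=\sup_{w\in\R^d}\frac{|u(x+\delta w)|}{(1+|w|)^{M}}.
\]
The Sobolev embedding and the definitions give
\begin{equation}\label{eq:basic}
|u(x)|\le[u]_{x,\delta'}\le[u]_{x,\delta}\le C\|u\|_{x,\delta}\qquad\text{for }\delta'\le\delta.
\end{equation}
Moving the centre from $x$ to $x'$ changes either quantity by at most the factor $(1+|x-x'|/\delta)^M$.

\begin{lemma}\label{lem:level}
Let Assumptions \ref{ass:kernel}, \ref{ass:points} and \ref{ass:T} hold. For all $\ell\ge0$, $x\in\R^d$, $y\in X_\ell$, $g:\R^d\to\R$ and $u\in H^\tau_{\rm loc}(\R^d)$,
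\begin{align}
|\chi_{\ell,y}(x)|&\le Ke^{-\eta|x-y|/\delta_\ell},\label{eq:decay}\\
\|\I_\ell g\|_{x,\delta_\ell}&\le K[g]_{x,\delta_\ell},\label{eq:rough}\\
\|u-\I_\ell u\|_{x,\delta_\ell}&\le C\|u\|_{x,\delta_\ell}.\label{eq:smooth}
\end{align}
\end{lemma}
\begin{proof}
After translation and scaling, $x=0$ and $\delta_\ell=1$, and $Y=X_\ell$ is $1/\nu$-separated. Hence
\begin{equation}\label{eq:count}
\sum_{y\in Y}(1+|w-y|)^Me^{-\eta|w-y|/2}\le C\nu^d\qquad\text{for all }w.
\end{equation}
The function $\varphi_y=\zeta(\nu(\cdot-y))$ agrees with $\mathbf 1_{\{y\}}$ on $Y$. It is supported in $B(y,1)$ and satisfies $\|\varphi_y\|_\Phi\le C\nu^\tau$. Let $\chi^\circ_y=I_{Y\cap B(y,T),1}\varphi_y$. The derivatives of $\zeta((\cdot-y)/T)$ are bounded uniformly in $T\ge1$. So Lemma \ref{lem:CT} gives
\[
n_w(\chi^\circ_y)+n_w(\chi_{\ell,y})\le C\nu^\tau e^{-\eta|w-y|}.
\]
This implies \eqref{eq:decay}. Together with \eqref{eq:count} and $|g(y)|\le[g]_{0,1}(1+|w|)^M(1+|w-y|)^M$, it also implies \eqref{eq:rough}.

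Lemma \ref{lem:CT} shows directly that $\|I_{Y,1}u\|_{0,1}\le C\|u\|_{0,1}$, which proves \eqref{eq:smooth} for $T=\infty$. Let $T<\infty$. The tail $t_y=\chi^\circ_y-\chi_{\ell,y}$ vanishes on $B(y,T/2)$, so
\begin{equation}\label{eq:tail}
n_w(t_y)\le C\nu^\tau e^{-\eta T/4}e^{-\eta|w-y|/2}.
\end{equation}
Since $I_{Y,1}\chi^\circ_y=\chi^\circ_y$ and $\chi_{\ell,y}=\mathbf 1_{\{y\}}$ on $Y$, we have
\[
\chi_{\ell,y}-I_{Y,1}\mathbf 1_{\{y\}}=\chi_{\ell,y}-I_{Y,1}\chi_{\ell,y}=I_{Y,1}t_y-t_y.
\]
By Lemma \ref{lem:CT}, this difference also obeys the bound \eqref{eq:tail}. We multiply it by $u(y)$ and sum over $y$, using \eqref{eq:count}. This yields
\[
\|\I_\ell u-I_{Y,1}u\|_{0,1}\le C\nu^{\tau+d}e^{-\eta T/4}[u]_{0,1}\le C\|u\|_{0,1},
\]
where the last step uses Assumption \ref{ass:T} and \eqref{eq:basic}.
\end{proof}

The constant in \eqref{eq:smooth} does not depend on $\mu$ or $\nu$. It can therefore be absorbed by a power of $\mu$ gained in passing to the next scale. To state this gain, choose $c_m\ge1$ with
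\[
r\|\nabla P\|_{L_\infty(B(0,2r))}\le c_m\|P\|_{L_\infty(B(0,r))}\qquad\text{for }P\in\Pi_m,\ r>0,
\]
and put
\[
R_1=2c_m\Lambda,\qquad G_\ell=\{x\in\R^d:r_X(x)<R_1\delta_\ell\},\qquad \alpha=\tfrac12\min\{1,\tau-d/2\}.
\]
The sets $G_\ell$ decrease, $G_0=\R^d$, and $G_\ell$ is empty for large $\ell$. Part (iii) below is a local form of the bounds for functions with scattered zeros in \cite{NWW}.

\begin{lemma}\label{lem:zoom}
Let Assumption \ref{ass:points} hold, and let $\|u\|_{x,\delta_\ell}<\infty$.
\begin{enumerate}
\item[(i)] If $|z-x|\le\delta_\ell$, then $\|u\|_{z,\delta_{\ell+1}}\le C\|u\|_{x,\delta_\ell}$.
\item[(ii)] If $u=0$ on $X_\ell$ and $\dist(x,X)\le\delta_{\ell+1}$, then $\|u\|_{x,\delta_{\ell+1}}\le C\mu^\alpha\|u\|_{x,\delta_\ell}$.
\item[(iii)] If $u=0$ on $X_\ell$, $2R_1\mu\le1$, and $Z\subset B(x,\delta_\ell)\cap G_{\ell+1}$ is $\delta_{\ell+1}$-separated, then
\[
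\Big(\sum_{z\in Z}\|u\|_{z,\delta_{\ell+1}}^2\Big)^{1/2}\le C\mu^{\tau-d/2}\|u\|_{x,\delta_\ell}.
\]
\end{enumerate}
Only the constant in (iii) depends on $\Lambda$.
\end{lemma}
\begin{proof}
In (iii) we have $r_X(z)<R_1\delta_{\ell+1}\le1$, so $X$ resolves every $z\in Z$ at scale $R_1\delta_{\ell+1}$. This is all we use about $G_{\ell+1}$. We may therefore rescale to $x=0$, $\delta_\ell=1$ and $\|u\|_{0,1}=1$.

Let $B^*=B(0,4)$. The partition of unity shows that the norm of $u$ in $H^\tau(B^*)$ is at most $C$. The same then holds for its norm in $C^{0,\alpha}(B^*)$. For $|z|\le1$ put $v=u(z+\mu\,\cdot)$, so that $\|u\|_{z,\mu}=\sup_w(1+|w|)^{-M}n_w(v)$.

If $|w|>1/\mu$, scaling gives $n_w(v)\le\mu^{-d/2}n_{z+\mu w}(u)\le\mu^{-d/2}(3\mu|w|)^M$. Therefore
\begin{equation}\label{eq:far}
(1+|w|)^{-M}n_w(v)\le C\mu^{\tau+d/2},\qquad |w|>1/\mu.
\end{equation}
If $|w|\le1/\mu$, then $B(z+\mu w,\mu)\subset B^*$ and
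\[
n_w(v)\le C\|v\|_{L_\infty(B(w,1))}+\mu^{\tau-d/2}|u|_{\tau,B^*}.
\]
This proves (i). In (ii) we have $z=0$, and $u$ has a zero in $B(0,2\mu)$ by \eqref{eq:net}. Thus $\|v\|_{L_\infty(B(w,1))}\le C\mu^\alpha(3+|w|)^\alpha$ for $|w|\le 1/\mu$, which proves (ii).

For (iii), let $z\in Z$, and let $V$ be the set of zeros of $v$ in $B(0,2R_1)$. In the coordinates of $v$, the data resolve $0$ at scale $R_1$, and each data site lies within distance $1$ of a zero. Hence, for $P\in\Pi_m$,
\[
\|P\|_{L_\infty(B(0,R_1))}\le\Lambda\sup_V|P|+\Lambda c_mR_1^{-1}\|P\|_{L_\infty(B(0,R_1))}.
\]
The last coefficient equals $1/2$. It follows that $\|P\|_{L_\infty(B(0,R))}\le CR^m\sup_V|P|$ for all $R\ge1$.

Now let $R\ge2R_1$. By the Bramble--Hilbert lemma (see \cite{DS} for fractional orders) and the Sobolev embedding, some $P\in\Pi_m$ satisfies
\[
\|v-P\|_{L_\infty(B(0,R))}\le CR^{\tau-d/2}|v|_{\tau,B(0,R)}.
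\]
The right-hand side also bounds $\sup_V|P|$. Consequently,
\[
n_w(v)\le CR^{m+\tau}|v|_{\tau,B(0,R)}=CR^{m+\tau}\mu^{\tau-d/2}|u|_{\tau,B(z,\mu R)}\qquad\text{if }1+|w|\le R.
\]
For $|w|\le1/\mu$ we take the smallest $R\in\{2^iR_1:i\ge1\}$ with $R\ge1+|w|$. It satisfies $R\le2R_1(1+|w|)$ and $\mu R\le3$. With \eqref{eq:far} and $M=m+\tau+d$, we get
\[
\|u\|_{z,\mu}^2\le C\mu^{2\tau+d}+C\mu^{2\tau-d}\sum_{i\ge1,\ R=2^iR_1\le3/\mu}R^{-2d}\,|u|_{\tau,B(z,\mu R)}^2.
\]
The set $Z$ has at most $(3/\mu)^d$ points. For fixed $R$, the balls $B(z,\mu R)$ lie in $B^*$ and overlap at most $CR^d$ times. So $\sum_z|u|^2_{\tau,B(z,\mu R)}\le CR^d|u|^2_{\tau,B^*}$. Summation over $z$ and $R$ proves (iii).
\end{proof}

\subsection{Stability}
We prove stability in a local form and for an arbitrary starting level, since the error analysis needs both.

\begin{theorem}\label{thm:stable}
There is $\mu_0=\mu_0(d,\Phi)>0$ with the following property. Let Assumptions \ref{ass:kernel}, \ref{ass:points} and \ref{ass:T} hold with $\mu\le\mu_0$. For $j\ge0$ and a bounded function $g$, define $F_{j-1}=0$ and $F_k=F_{k-1}+\I_k(g-F_{k-1})$ for $k\ge j$. Then
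\begin{equation}\label{eq:localstable}
|F_k(x)|\le K[g]_{x,\delta_j}\qquad\text{for all }k\ge j,\ x\in\R^d.
\end{equation}
In particular,
\[
\|A_Xf\|_{L_\infty(\R^d)}\le K\max_X|f|\qquad\text{and}\qquad\|H^{-1}\|_{\infty\to\infty}\le K.
\]
\end{theorem}
\begin{proof}
First let $\dist(x,X)\le\delta_{k+1}$. For $j\le i\le k$ we write
\[
F_i=(F_{i-1}-\I_iF_{i-1})+\I_ig.
\]
The first summand vanishes on $X_i$, and we estimate it by Lemma \ref{lem:zoom}(ii) and \eqref{eq:smooth}. For the second we use Lemma \ref{lem:zoom}(i), \eqref{eq:rough} and \eqref{eq:basic}. This gives
\[
\|F_i\|_{x,\delta_{i+1}}\le C\mu^\alpha\|F_{i-1}\|_{x,\delta_i}+K[g]_{x,\delta_j}.
\]
Choose $\mu_0$ with $C\mu_0^\alpha\le1/2$. Iteration proves \eqref{eq:localstable} in this case. In particular, it holds for all $k$ when $x\in X$.

Now let $x\notin X$, and let $k_0\ge j$ be the first index with $\delta_{k_0+1}<\dist(x,X)$. The bound is already known for $F_k(x)$ with $k<k_0$. For $k\ge k_0$ and $y\in X_k$, the first case gives
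\[
|g(y)-F_{k-1}(y)|\le K[g]_{y,\delta_j}\le K(1+|x-y|/\delta_k)^M[g]_{x,\delta_j}.
\]
By \eqref{eq:decay} and \eqref{eq:count},
\[
|F_k(x)-F_{k-1}(x)|\le Ke^{-\eta\dist(x,X)/(2\delta_k)}[g]_{x,\delta_j}
\le K\exp\big(-\tfrac\eta2\mu^{k_0+1-k}\big)[g]_{x,\delta_j}.
\]
The sum of the exponentials over $k\ge k_0$ is at most $K$, which proves \eqref{eq:localstable}.

For the last two claims, take $j=0$ and extend the data by zero. Then $F_k=f_k$, and $\beta_y=f(y)-f_{\ell(y)-1}(y)$ by Theorem \ref{thm:matrix}.
\end{proof}

\begin{remark}\label{rem:two}
Interpolation with one fixed kernel $\Phi\in C^2$ has no such bound. For $X=\{0,y\}$ and the data $1,-1$, the interpolant is $(\Phi-\Phi(\cdot-y))/(\Phi(0)-\Phi(y))$. As $y\to0$, the maximum of the numerator is of exact order $|y|$, while the denominator is $\mathcal O(|y|^2)$.
\end{remark}

\subsection{Local error bounds}
The target function need not belong to the native space, so we smooth it on each level. Define $S_\ell f$ by $\widehat{S_\ell f}=\zeta(\delta_\ell\,\cdot)\widehat f$. Put $g_0=S_0f$, $g_\ell=S_\ell f-S_{\ell-1}f$ for $\ell\ge1$, and
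\[
\omega_\ell(x)=\|g_\ell\|_{x,\delta_\ell}+[f-S_\ell f]_{x,\delta_\ell}.
\]
These quantities do not depend on $X$. We write $\bar p=\min\{1,p\}$, so that $\|\cdot\|_p^{\bar p}$ is subadditive.

\begin{lemma}\label{lem:besov}
Let $0<p\le\infty$, $d/p<s<\tau$ and $f\in B^s_{p,p}(\R^d)$. There is a sequence $b=(b_\ell)_{\ell\ge0}$ with $\|b\|_p\le K\|f\|_{B^s_{p,p}}$ such that every $\delta_\ell$-separated set $Z$ satisfies
\[
\|(\omega_\ell(z))_{z\in Z}\|_p\le\delta_\ell^{s-d/p}b_\ell.
\]
\end{lemma}
\begin{proof}
Let $a_j=\delta_j^{-s}\|g_j\|_{L_p}$. By the Littlewood--Paley description of Besov spaces, $\|a\|_p\le K\|f\|_{B^s_{p,p}}$. Since $s>d/p$, the series $\sum_jg_j$ converges uniformly to $f$.

For $k\in\Z^d$, let $c_{j,k}$ be the $C^{m+1}$ norm of $g_j(\delta_j\,\cdot)$ on $B(k,1+\sqrt d)$. This function has its spectrum in $B(0,1)$. The Bernstein and Plancherel--P\'olya inequalities \cite[Sections 1.3 and 1.4]{Tr} therefore give
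\[
\|(c_{j,k})_k\|_p\le K\|g_j(\delta_j\,\cdot)\|_{L_p}=K\delta_j^{s-d/p}a_j.
\]
For $j\ge\ell$ we have
\[
[g_j]_{z,\delta_\ell}\le C\sup_k\,(1+|\delta_jk-z|/\delta_\ell)^{-M}c_{j,k}.
\]
For $j=\ell$ the same bound holds for $\|g_\ell\|_{z,\delta_\ell}$, because $m+1\ge\tau$. If $p<\infty$, then $Mp>d$, so $\sum_{z\in Z}(1+|y-z|/\delta_\ell)^{-Mp}\le K$ for all $y$. Hence, for every $p$, the $\ell_p(Z)$ norm of the right-hand side is at most $K\delta_j^{s-d/p}a_j$. Since $f-S_\ell f=\sum_{j>\ell}g_j$, we may take
\[
b_\ell=K\Big(\sum_{j\ge\ell}\big(\mu^{(j-\ell)(s-d/p)}a_j\big)^{\bar p}\Big)^{1/\bar p}.
\]
Young's inequality in $\ell_{p/\bar p}$ gives $\|b\|_p\le K\|a\|_p$.
\end{proof}

\begin{theorem}\label{thm:local}
For $\varepsilon>0$ and $\Lambda\ge1$ there is $\mu_1=\mu_1(d,\Phi,\Lambda,\varepsilon)\in(0,\mu_0]$ with the following property. Let Assumptions \ref{ass:kernel}, \ref{ass:points} and \ref{ass:T} hold with $\mu\le\mu_1$. Let $0<p\le q\le\infty$ and
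\begin{equation}\label{eq:range}
\frac dp<s\le\tau-d\Big(\frac12-\frac1p\Big)_+-\varepsilon.
\end{equation}
Then every $f\in B^s_{p,p}(\R^d)$ satisfies
\[
\big\|r_X^{-s+d/p-d/q}\,(f-A_Xf)\big\|_{L_q(\R^d)}\le K\|f\|_{B^s_{p,p}(\R^d)}.
\]
In particular, for $0<s\le\tau-d/2-\varepsilon$ and all $x\in\R^d$,
\[
|f(x)-A_Xf(x)|\le K\,r_X(x)^s\|f\|_{B^s_{\infty,\infty}(\R^d)}.
\]
\end{theorem}
\begin{proof}
Let $v_\ell=S_\ell f-f_{\ell-1}$. Then $v_0=g_0$, and \eqref{eq:method} gives
\[
v_{\ell+1}=(v_\ell-\I_\ell v_\ell)-\I_\ell(f-S_\ell f)+g_{\ell+1}.
\]
For $|z-x|\le\delta_\ell$, Lemma \ref{lem:zoom}(i) and \eqref{eq:rough} yield
\begin{equation}\label{eq:rec}
\|v_{\ell+1}\|_{z,\delta_{\ell+1}}\le\|v_\ell-\I_\ell v_\ell\|_{z,\delta_{\ell+1}}+K\omega_\ell(x)+\omega_{\ell+1}(z).
\end{equation}
Next we apply Theorem \ref{thm:stable} with $j=\ell$ and $g=f-f_{\ell-1}=v_\ell+(f-S_\ell f)$. Here $g-F_k=f-A_Xf$ for large $k$. Hence, for every $\ell\ge0$,
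\begin{equation}\label{eq:final}
|f(x)-A_Xf(x)|\le K\big(\|v_\ell\|_{z,\delta_\ell}+\omega_\ell(z)\big)\qquad\text{if }|x-z|\le\delta_\ell.
\end{equation}

Let $Z_\ell$ be a maximal $\delta_\ell$-separated subset of $G_\ell$, and put
\[
V_\ell=\delta_\ell^{d/p-s}\,\big\|(\|v_\ell\|_{z,\delta_\ell})_{z\in Z_\ell}\big\|_p.
\]
Since $G_{\ell+1}\subset G_\ell$, we can assign to each $z\in Z_{\ell+1}$ a parent $x\in Z_\ell$ with $|z-x|\le\delta_\ell$. The set $Z(x)$ of children of $x$ has at most $(3/\mu)^d$ elements. Assume $2R_1\mu\le1$. We compare the $\ell_p$ and $\ell_2$ norms on $Z(x)$, noting that $3^{d/p}\le3^\tau$. Lemma \ref{lem:zoom}(iii) and \eqref{eq:smooth} then give
\begin{equation}\label{eq:contract}
\big\|(\|v_\ell-\I_\ell v_\ell\|_{z,\delta_{\ell+1}})_{z\in Z(x)}\big\|_p
\le C_1\mu^{\tau-d/2-d(1/p-1/2)_+}\|v_\ell\|_{x,\delta_\ell},
\end{equation}
with $C_1=C_1(d,\Phi,\Lambda)$ independent of $p$. By \eqref{eq:range}, the exponent in \eqref{eq:contract} is at least $s-d/p+\varepsilon$. Choose $\mu_1\le\min\{\mu_0,1/(2R_1)\}$ with $C_1\mu_1^\varepsilon\le1/2$. Then \eqref{eq:rec} and Lemma \ref{lem:besov} give
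\[
V_0\le b_0,\qquad V_{\ell+1}^{\bar p}\le2^{-\bar p}V_\ell^{\bar p}+K\big(b_\ell^{\bar p}+b_{\ell+1}^{\bar p}\big).
\]
Iteration and Young's inequality show $\|(V_\ell)_\ell\|_p\le K\|b\|_p$. Therefore the numbers
\[
\gamma_{\ell,z}=\delta_\ell^{d/p-s}\big(\|v_\ell\|_{z,\delta_\ell}+\omega_\ell(z)\big),\qquad \ell\ge0,\ z\in Z_\ell,
\]
satisfy $\|\gamma\|_q\le\|\gamma\|_p\le K\|f\|_{B^s_{p,p}}$.

Every $x\in\R^d$ lies in some $G_\ell\setminus G_{\ell+1}$. Then $r_X(x)\ge\delta_{\ell+1}$, and $x\in B(z,\delta_\ell)$ for some $z\in Z_\ell$. By \eqref{eq:final},
\[
r_X(x)^{-s+d/p-d/q}\,|f(x)-A_Xf(x)|\le K\delta_\ell^{-d/q}\gamma_{\ell,z}.
\]
For $q=\infty$ this is the claim, at every point. For $q<\infty$ we integrate the $q$-th power over the balls $B(z,\delta_\ell)$ and sum over $\ell$ and $z$.
\end{proof}

\section{Optimality on bounded domains}\label{sec:optimal}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. We first show that a large value of $r_X$ is always caused by a nearby gap of comparable size.

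\begin{lemma}\label{lem:hole}
There are $\Lambda_\Omega\ge1$ and $\kappa\in(0,1)$, depending only on $\Omega$ and $m$, with the following property for $\Lambda=\Lambda_\Omega$. For every non-empty finite $X\subset\R^d$ and every $x\in\overline\Omega$ there is a point $y_x$ with
\[
|x-y_x|\le r_X(x),\qquad B(y_x,\kappa r_X(x))\subset\Omega\setminus X.
\]
\end{lemma}
\begin{proof}
By the cone condition there is $c\in(0,1)$ such that $\Omega\cap B(x,r)$ contains a ball $B(x',cr)$ whenever $x\in\overline\Omega$ and $0<r\le1$. Let $B'=B(x',cr/2)$. Equivalence of norms on $\Pi_m$ gives $c'\ge1$, independent of $x$ and $r$, with
\[
\|P\|_{L_\infty(B(x,r))}+r\|\nabla P\|_{L_\infty(B(x,r))}\le c'\|P\|_{L_\infty(B')}.
\]
Put $\Lambda_\Omega=2c'$ and $\kappa=\frac14\min\{c,1/c'\}$. Choose an unresolved scale $r\in(r_X(x)/2,r_X(x)]$. For $y\in B'$, the ball $B(y,2\kappa r)$ lies in $\Omega\cap B(x,r)$. If each of these balls met $X$, then
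\[
\|P\|_{L_\infty(B')}\le\max_{X\cap B(x,r)}|P|+\tfrac12\|P\|_{L_\infty(B')}
\]
for all $P\in\Pi_m$, and $X$ would resolve $x$ at scale $r$. So one of them misses $X$, and we take its centre as $y_x$.
\end{proof}

Thus $r_X\le h_{X,\Omega}/\kappa$ on $\overline\Omega$, where $h_{X,\Omega}=\sup_{x\in\Omega}\dist(x,X)$ is the fill distance. In particular, Theorem \ref{thm:local} gives the full order on any densely sampled Lipschitz region, up to its boundary and whatever the data sites look like elsewhere. For the rest of this section we fix $\Lambda=\Lambda_\Omega$.

\subsection{Given points}
Let $X\subset\overline\Omega$. The worst-case error of an arbitrary map $\mathcal R:\R^X\to L_q(\Omega)$ at noise level $\sigma$ is
\[
e(\mathcal R,\sigma)=\sup\big\{\|f-\mathcal R(\mathbf f)\|_{L_q(\Omega)}:\ \|f\|_{B^s_{p,p}(\Omega)}\le1,\ \|\mathbf f-f|_X\|_\infty\le\sigma\big\}.
\]
Following Krieg and Sonnleitner \cite{KS}, we measure the quality of $X$ by
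\[
D(X)=\begin{cases}
\|\dist(\cdot,X)^s\|_{L_t(\Omega)}\quad\text{with }1/t=1/q-1/p,& q<p,\\[2pt]
h_{X,\Omega}^{\,s-d/p+d/q},& q\ge p.
\end{cases}
\]
The lower bound below is their bump function argument, which we include for completeness. The new assertion is that multi-scale interpolation attains it.

\begin{theorem}\label{thm:optimal}
Let $\Omega$ be a bounded Lipschitz domain and $\varepsilon>0$. Let Assumptions \ref{ass:kernel}, \ref{ass:points} and \ref{ass:T} hold with $X\subset\overline\Omega$ and $\mu\le\mu_1(d,\Phi,\Lambda_\Omega,\varepsilon)$. Let $0<p\le\infty$ and $1\le q\le\infty$, and let $s$ satisfy \eqref{eq:range}. Then, for all $0\le\sigma\le1$,
\[
K^{-1}(D(X)+\sigma)\le\inf_{\mathcal R}e(\mathcal R,\sigma)\le e(A_X,\sigma)\le K(D(X)+\sigma),
\]
with $K$ independent of $X$ and $\sigma$.
\end{theorem}
\begin{proof}
We first compare $D(X)$ with $r_X$. If $r_X(x)<1$, then $\dist(x,X)\le r_X(x)$. Hence
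\[
\dist(x,X)\le\max\{1,\diam\Omega\}\,r_X(x),\qquad x\in\overline\Omega.
\]
Together with Lemma \ref{lem:hole}, this shows that $\sup_\Omega r_X$ is comparable to $h_{X,\Omega}$.

For $q<p$ we apply the Vitali covering lemma to the balls of Lemma \ref{lem:hole}. It selects disjoint balls $B_j=B(y_j,\kappa r_j)\subset\Omega\setminus X$ such that each $B(y_x,\kappa r_X(x))$ meets some $B_j$ with $r_X(x)\le2r_j$. For this $j$ we have $|x-y_j|\le5r_j$. The family is finite, since $r_X$ is bounded below. Moreover, $\dist(\cdot,X)\ge\kappa r_j/2$ on $B(y_j,\kappa r_j/2)$. With $\Sigma=\sum_jr_j^{st+d}$ we obtain
\begin{equation}\label{eq:compare}
D(X)^t\le K\int_\Omega r_X^{st}\le K\Sigma\le KD(X)^t.
\end{equation}

We turn to the upper bound. By linearity and Theorem \ref{thm:stable}, the noise contributes at most $K\sigma$. For exact data, extend $f$ to $\R^d$ with norm at most $2$. If $q\ge p$, Theorem \ref{thm:local} bounds the error by $K\sup_\Omega r_X^{s-d/p+d/q}\le KD(X)$. If $q<p$, H\"older's inequality, Theorem \ref{thm:local} and \eqref{eq:compare} give
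\[
\|f-A_Xf\|_{L_q(\Omega)}\le\|r_X^s\|_{L_t(\Omega)}\,\|r_X^{-s}(f-A_Xf)\|_{L_p(\R^d)}\le KD(X).
\]

For the lower bound, suppose that $\|g\|_{B^s_{p,p}(\Omega)}\le1$ and $|g|\le\sigma$ on $X$. Zero data are then compatible with both $g$ and $-g$, so $e(\mathcal R,\sigma)\ge\|g\|_{L_q(\Omega)}$ for every $\mathcal R$. A constant $g$ gives $e(\mathcal R,\sigma)\ge\sigma/K$.

Now take disjoint balls $B(y_j,\kappa r_j)\subset\Omega\setminus X$ with $r_j\le1$, and let
\[
g=\sum_j\lambda_j\,\zeta\Big(\frac{\cdot-y_j}{\kappa r_j}\Big).
\]
Then $g=0$ on $X$. At any point, at most $m+2$ summands contribute to the difference $\Delta_h^{m+1}g$. Hence
\[
\|\Delta_h^{m+1}g\|_{L_p}\le K\big\|\big(\lambda_jr_j^{d/p}\min\{1,|h|/r_j\}^{m+1}\big)_j\big\|_p.
\]
Since $d/p<s<m+1$, the description of the Besov norm by differences \cite[Section 2.5.12]{Tr} gives
\[
\|g\|_{B^s_{p,p}}\le K\|(\lambda_jr_j^{d/p-s})_j\|_p,\qquad\text{while}\qquad
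\|g\|_{L_q(\Omega)}\ge K^{-1}\|(\lambda_jr_j^{d/q})_j\|_q.
\]
If $q\ge p$, we use one ball of Lemma \ref{lem:hole} with radius comparable to $h_{X,\Omega}$. If $q<p$, we use the balls $B_j$ with $\lambda_j=r_j^{st/q}$, for which the two sequence norms equal $\Sigma^{1/p}$ and $\Sigma^{1/q}$. In both cases, normalizing $g$ gives $e(\mathcal R,\sigma)\ge D(X)/K$, using \eqref{eq:compare} in the second.
\end{proof}

The operator $A_X$ does not depend on $s,p,q$ or $\sigma$, so one interpolant is optimal for all these problems at once. It also inherits the rate without logarithmic loss found in \cite{KS} for random points.

\begin{corollary}\label{cor:random}
In the setting of Theorem \ref{thm:optimal}, let $q<p$. Let $X$ consist of $N\ge2$ independent points whose common density on $\Omega$ lies between two positive constants, and let the hierarchy be obtained by thinning. Then
\[
\mathbb E\,e(A_X,0)\le KN^{-s/d},\qquad \mathbb E\,L\le K\log N,
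\]
where $K$ also depends on the density. For fixed finite $T$, the expected operation count in Theorem \ref{thm:matrix} is $\mathcal O(N\log N)$.
\end{corollary}
\begin{proof}
For $x\in\Omega$, the cone condition gives $\mathbb P(\dist(x,X)>r)\le e^{-Nr^d/K}$. Hence $\mathbb E\,D(X)^t\le KN^{-st/d}$. Since $t\ge1$, Jensen's inequality and Theorem \ref{thm:optimal} give the first bound. The second follows from \eqref{eq:L} and $\mathbb P(q_X<r)\le KN^2r^d$.
\end{proof}

\subsection{Adaptively chosen points}
As no property of $X$ has to be preserved, points can be inserted one at a time. Fix $f$ and a tolerance $\theta\in(0,1]$, and start from one point of $\overline\Omega$. As long as $|f(x)-A_Xf(x)|>\theta$ for some $x\in\overline\Omega$, choose any such $x$. Then add to $X$ a point $y\in\overline\Omega$ that
\begin{equation}\label{eq:rule}
\text{maximizes }\dist(y,X)\quad\text{subject to}\quad\kappa|y-x|\le\dist(y,X),
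\end{equation}
with $\kappa$ from Lemma \ref{lem:hole}. After each insertion, any hierarchy satisfying Assumption \ref{ass:points} may be used.

\begin{theorem}\label{thm:adaptive}
Let $\Omega,\Phi,\varepsilon,\mu,\nu$ and $T$ be as in Theorem \ref{thm:optimal}. Let $0<p<\infty$, $d/p<s\le\tau-d/2-\varepsilon$ and $\|f\|_{B^s_{p,p}(\Omega)}\le1$. Then the procedure stops with
\[
\|f-A_Xf\|_{L_\infty(\Omega)}\le\theta\qquad\text{and}\qquad\#X\le K\theta^{-d/s}.
\]
\end{theorem}
\begin{proof}
Extend $f$ to $\R^d$ with norm at most $2$. For any set $X$ and any $x\in G_\ell$, we iterate \eqref{eq:rec} with $z=x$. The contraction factor for this single child is that of \eqref{eq:contract} with $p=2$, namely $C_1\mu^{\tau-d/2}\le\mu^s/2$. With \eqref{eq:final} we obtain
\begin{equation}\label{eq:majorant}
|f(x)-A_Xf(x)|\le KW_\ell(x),\qquad W_\ell=\sum_{j=0}^\ell(\mu^s/2)^{\ell-j}\omega_j.
\end{equation}
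The functions $W_\ell$ do not depend on $X$.

Consider one insertion, and let $\varrho=\dist(y,X)$. The point $y_x$ of Lemma \ref{lem:hole} is admissible in \eqref{eq:rule}, so $\varrho\ge\kappa r_X(x)$. Assign to $y$ the smallest $\ell\ge0$ with $\delta_{\ell+1}<\varrho/\kappa$. If $\ell\ge1$, then $r_X(x)\le\delta_\ell$ and $|x-y|\le\delta_\ell$. If $\ell=0$, then $|x-y|\le\diam\Omega$. In both cases $x\in G_\ell$ and $W_\ell(x)\le KW_\ell(y)$. So \eqref{eq:majorant} gives $\theta\le KW_\ell(y)$.

Let $Y_\ell$ be the set of inserted points with index $\ell$. It is $\kappa\delta_{\ell+1}$-separated, so $\#Y_\ell\le K\delta_\ell^{-d}$. For $j\le\ell$, greedy colouring splits $Y_\ell$ into at most $K(\delta_j/\delta_\ell)^d$ sets that are $\delta_j$-separated. Lemma \ref{lem:besov} then gives $\|(\omega_j(y))_{y\in Y_\ell}\|_p\le K\delta_j^s\delta_\ell^{-d/p}$. Summation over $j$ yields
\[
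\theta\,(\#Y_\ell)^{1/p}\le K\|(W_\ell(y))_{y\in Y_\ell}\|_p\le K\delta_\ell^{s-d/p}.
\]
Since $sp>d$, splitting the following sum at $\delta_\ell=\theta^{1/s}$ gives
\[
\sum_{\ell\ge0}\#Y_\ell\le K\sum_{\ell\ge0}\min\{\delta_\ell^{-d},\theta^{-p}\delta_\ell^{sp-d}\}\le K\theta^{-d/s}.\qedhere
\]
\end{proof}

Theorem \ref{thm:adaptive} bounds the number of points, not the work needed to locate a large residual. It shows that the multi-scale interpolant reaches the uniform error $KN^{-s/d}$ with $N$ adaptively chosen points. By Theorem \ref{thm:optimal}, every method based on $N$ points fixed in advance has a worst-case error of order at least $N^{-s/d+1/p}$ on the same class.

\end{document}
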